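\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ind}{\hspace*{0.2in}}

\title{Pareto Optimal Housing Allocation with Strict Preferences\\ in Polylogarithmic Time and Near-Linear Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{housing allocation} problem, every agent strictly ranks some of the houses, and we look for a \emph{Pareto optimal} matching. Let $n$ count the agents and houses, and let $E$ be the set of acceptable pairs. Zheng and Garg find such a matching by simulating serial dictatorship, in $\tilde O(\sqrt{|E|})$ time on $O(|E|)$ processors or in $O(\sqrt n)$ rounds of the congested clique. We ask whether these square roots are still needed when the algorithm may choose the order of the dictators, and show that they are not.

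We first give a deterministic parallel algorithm that finds an exactly Pareto optimal matching in polylogarithmic time on $O(|E|)$ processors. In $\poly(\log n,1/\eps)$ time it also guarantees a $1-\eps$ fraction of the maximum cardinality.

We then give randomized distributed algorithms that meet the same guarantees, with high probability, in $\poly(\log n,1/\eps)$ rounds with $O(\log n)$-bit messages. One runs in the broadcast congested clique formed by the agents alone. The other communicates only along the edges of the agent-house graph. In a housing market, each of our algorithms can find a Pareto optimal matching that is individually rational for all but an $\eps$ fraction of the agents. All results assume strict preferences.
\end{abstract}

\section{Introduction}

The \emph{housing allocation} problem is the basic model for handing out indivisible goods without money. There is a set $A$ of agents and a set $H$ of houses, and each agent strictly ranks the houses that it finds acceptable. A matching is \emph{Pareto optimal} if no other matching helps some agent and hurts none. In a \emph{housing market}, every agent also starts with a house, and a matching is \emph{individually rational} for an agent who ends with a house at least as good. We write $E$ for the set of acceptable pairs and $n=|A|+|H|$.

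The standard solution is \emph{serial dictatorship}: the agents are put in some order, and each takes its best remaining house. The Pareto optimal matchings are exactly the outcomes of this procedure over all orders \cite{AS98,ACMM04}. For a prescribed order, computing the outcome is a lexicographically first maximal matching problem. It is complete for the comparator circuit class {\bf CC}, and is therefore believed to have no polylogarithmic time parallel algorithm \cite{MS92,CFL14}.

Zheng and Garg \cite{ZG19} began the study of parallel and distributed housing allocation, and gave two kinds of algorithms. The first kind fixes an arbitrary order and simulates serial dictatorship. This takes $\tilde O(\sqrt{|E|})$ time on $O(|E|)$ processors, or $O(\sqrt n)$ rounds in the congested clique. The second kind solves an exact minimum weight matching problem, with ranks as weights. This takes polylogarithmic time and gives maximum cardinality, but uses randomness and a large polynomial number of processors.

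Exact matching algorithms have improved since then. Bipartite matching is now known to be in {\bf NC} \cite{CGGRT26}, through linear algebra on matrices of large polynomial size (see also \cite{KS26}). Minimum cost flow with polynomially bounded data has a randomized algorithm with $\tilde O(|E|+n^{1.5})$ work and $\tilde O(\sqrt n)$ depth \cite{BGJV25}, and one with $\tilde O(\sqrt n)$ broadcast rounds when every vertex is a processor \cite{FV22}. If messages may be unbounded, network decomposition simulates serial dictatorship for some order in polylogarithmically many rounds \cite{GKM17}. Parallel algorithms have also been found for popular matchings \cite{HG19} and for cases of fair division \cite{GHHK26}. To our knowledge, no earlier algorithm for Pareto optimality has polylogarithmic time together with near-linear work, or polylogarithmically many rounds together with short messages.

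Both kinds of algorithms in \cite{ZG19} solve a more demanding problem than the one posed. One insists on a particular order, and the other on an exact optimum. We ask what Pareto optimality costs by itself. The difficulty is that it is an exact and global condition. A single trading cycle, however long, destroys it, so a matching of nearly minimum total rank need not be Pareto optimal.

For strict preferences and $1/n\le\eps\le 1/2$, our contributions are as follows.
\begin{itemize}
\item A Pareto optimal matching with at least $1-\eps$ times the maximum cardinality can be found deterministically in $\poly(\log n,1/\eps)$ time on $O(|E|)$ processors (Theorem~\ref{thm:pram}). It can also be found in that many passes over a stream, with $O(n\log n)$ bits of memory (Corollary~\ref{cor:stream}).
\item Such a matching can be found with high probability in $\poly(\log n,1/\eps)$ rounds of the broadcast congested clique of the agents (Theorem~\ref{thm:bcc}), or of the CONGEST model on the agent-house graph (Theorem~\ref{thm:congest}).
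\item In a housing market, the same bounds suffice for a Pareto optimal matching that is individually rational for all but an $\eps$ fraction of the agents (Corollary~\ref{cor:market}).
\end{itemize}
Pareto optimality is exact in all of these results. Taking $\eps=1/2$ replaces both square roots of \cite{ZG19} by polylogarithms. The exponents are large, and we have not tried to reduce them.

The idea is to put all of the approximation error on the number of agents served, since an agent who is left out can be served later. Every house divides itself among the agents by a softmax rule, and we lower the temperature until the division respects every single step of every preference list. We let the total share of an agent drift by a factor $1\pm O(\delta)$ each time the temperature is halved. The main lemma shows that this freedom keeps the required adjustments small for \emph{every} agent. There are only $O(\log n)$ halvings, so the total drift is small as well. Rounding the final division gives a long initial segment of a serial dictatorship.

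Several ingredients are borrowed. The updates are a form of matrix scaling \cite{Sin64}, used for distributed matching in \cite{AZM18}, with the damping of unbalanced optimal transport \cite{CPSV18}. Lowering the temperature follows $\eps$-scaling in auctions \cite{Ber88} and its smooth versions \cite{KY94,Chi24}. That spare capacity forces short augmenting paths is familiar from load balancing \cite{ABL20}. We round with Euler partitions \cite{Gab76,Coh95} and with random alternating walks \cite{GKK13}. What we add is the per-agent bound on the drift under geometric cooling, and its use to obtain exact Pareto optimality.

Section~\ref{sec:prelim} fixes the definitions and models. Section~\ref{sec:par} gives the parallel algorithm, and Section~\ref{sec:dist} gives the distributed algorithms. Section~\ref{sec:market} treats housing markets, and Section~\ref{sec:conc} lists open problems.

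\section{Preliminaries}\label{sec:prelim}

An instance is given by the bipartite \emph{agent-house graph} $G=(A\cup H,E)$ and a rank $r(a,h)\in\{1,\dots,n\}$ for every edge. The ranks at one agent are distinct, and a smaller rank is better. An agent prefers every acceptable house to being unmatched. The input graph has no isolated vertices. When we delete vertices, the remaining edges keep their ranks. We write $\nu(G)$ for the size of a maximum matching.

\begin{definition}[Prefix]
A matching $M$ is a \emph{prefix} if its pairs can be ordered as $(a_1,h_1),\dots,(a_k,h_k)$ so that every house that $a_i$ prefers to $h_i$ is among $h_1,\dots,h_{i-1}$.
\end{definition}

For example, let $a_1$ have the list $h_1,h_2$ and let $a_2$ have the list $h_2,h_1$. Then $\{(a_1,h_1)\}$ is a prefix. The matching $\{(a_1,h_2)\}$ is not, and no Pareto optimal matching contains it. The following standard facts say that it is safe to commit to a prefix.

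\begin{lemma}\label{lem:prefix}
Let $M$ be a prefix.
\begin{enumerate}
\item If $M'$ is a prefix of the instance left after deleting the agents and houses of $M$, then $M\cup M'$ is a prefix.
\item If $M$ is a maximal matching, then it is Pareto optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, concatenate the two orders. For the second, take a matching in which nobody is worse off than in $M$. By induction on $i$, it gives $h_i$ to $a_i$, since the better houses have gone to $a_1,\dots,a_{i-1}$. So it contains $M$, and by maximality it equals $M$.
\end{proof}

We use the following models. The parallel model is the CREW PRAM with $O(\log n)$-bit words. In the \emph{broadcast congested clique} \cite{DKO14}, the processors are the agents, and in each round every agent sends one $O(\log n)$-bit message that all agents receive. In the \emph{CONGEST} model, both agents and houses are processors, and in each round $O(\log n)$ bits may cross every edge of $G$ in each direction. In both distributed models, $n$ is known, vertices have names in $\{1,\dots,n\}$, and a preference list is initially known only to its agent. In the \emph{streaming} model, each pass presents the triples $(a,h,r(a,h))$ in arbitrary order. ``With high probability'' means with probability $1-O(n^{-c})$ for any desired constant $c$.

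We use known algorithms for approximate maximum matching, which ignore the ranks.

\begin{lemma}[\cite{ALT21,IS86,LPP15,DNO14}]\label{lem:approx}
A matching of size at least $(1-\sigma)\nu(G)$ can be found deterministically in $\poly(\log n,1/\sigma)$ time on $O(|E|)$ processors, or in that many passes with $O(n\log n)$ bits. It can be found with high probability in $\poly(\log n,1/\sigma)$ rounds of either distributed model. In the broadcast model, all agents learn the whole matching.
\end{lemma}

In detail, the auction of \cite{ALT21} makes $O(1/\sigma^2)$ calls to maximal matching. Each call takes one pass, or polylogarithmic time on linearly many processors \cite{IS86}. The CONGEST bound is from \cite{LPP15}. The broadcast protocol of \cite{DNO14} achieves expected size $(1-\sigma/2)\nu(G)$ in $O(\sigma^{-2}\log n)$ rounds. By Markov's inequality, it suffices to keep the best of $O(\log n)$ runs.

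\section{A Parallel Algorithm for Housing Allocation}\label{sec:par}

Our main task is to turn an arbitrary matching $\mu$ into a prefix of almost the same size. While doing so, we keep only the agents matched by $\mu$, and we keep all houses. A prefix of this smaller instance is also a prefix of the whole instance.

Let $\sigma=\eps/6$. Let $N$ be the least power of two that is at least $\max\{n,1/\sigma,2^{10}\}$, so that $N=O(n)$, and let $L=\ln N$.

\subsection{A Certificate for Prefixes}

The \emph{options} of a house $h$ are the agents that accept it and a symbol $\bot$, which stands for staying vacant. A house has at most $N$ options. Every agent $a$ holds a real number $q_a$, which measures how far down its list it reaches. Define the \emph{score} $v$ of an option, the \emph{price} $p$ of a house, and the \emph{gap} $g$ of an option by
\[
v(a,h)=q_a-r(a,h),\qquad v(\bot,h)=0,\qquad p_h=\max_o v(o,h),\qquad g(o,h)=p_h-v(o,h).
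\]
A matching selects one option for every house: its partner if it has one, and $\bot$ otherwise. The next lemma is a form of approximate complementary slackness. It is the place where strict preferences matter, and it asks nothing of unmatched agents.

\begin{lemma}\label{lem:cert}
If every option selected by a matching $M$ has gap less than $1/2$, then $M$ is a prefix.
\end{lemma}
\begin{proof}
Let $(a,h)\in M$, and suppose that $a$ prefers $h'$ to $h$. Then
\[
p_{h'}\ \ge\ v(a,h')\ \ge\ v(a,h)+1\ >\ p_h+1/2\ \ge\ 1/2 .
\]
Since $g(\bot,h')=p_{h'}>1/2$, the house $h'$ is matched. Also $p_{h'}>p_h$. So we can order the pairs of $M$ by decreasing price.
\end{proof}

\subsection{Finding the Scores by Annealing}

A \emph{fractional assignment} $y$ gives a number $y(o,h)\ge0$ to each option of each house, with $\sum_o y(o,h)=1$ for all $h$. The \emph{load} of an agent $a$ is $\sum_h y(a,h)$. Entries for unacceptable pairs are zero.

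Fix base weights that favor $\mu$:
\[
b(a,\mu(a))=1-2\sigma,\qquad b(\bot,h)=2\sigma,\qquad b(a,h)=N^{-4}\ \text{ for all other edges}.
\]
A \emph{state} is a pair $(\beta,q)$, where $\beta>0$ is the inverse temperature. It defines weights, a fractional assignment $x$, and loads $\ell$:
\[
w(o,h)=b(o,h)\,e^{\beta v(o,h)},\qquad W_h=\sum_o w(o,h),\qquad x(o,h)=\frac{w(o,h)}{W_h},\qquad \ell_a=\sum_h x(a,h).
\]
All base weights lie in $[N^{-4},1]$. Comparing an option with one of gap zero therefore gives
\begin{equation}\label{eq:gap}
x(o,h)\le N^4e^{-\beta g(o,h)} .
\end{equation}

Algorithm 1, shown in Fig.~\ref{fig:anneal}, raises $\beta$ from $1/N$ to $N$ in $J$ phases, each of which doubles it. The parameters are
\[
J=2\log_2N,\qquad \delta=\frac{\sigma}{8J},\qquad \gamma=\frac{\delta^2}{72L^2},\qquad \zeta=\frac{\gamma\delta}{24},\qquad T=\Bigl\lceil\frac{6L}{\zeta}\Bigr\rceil .
\]
Note that $N^{-2}\le\delta\le1/2$. The total number of iterations is $JT=O(\eps^{-3}\log^7n)$.

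Consider a phase that starts in the state $(\beta_0,q^0)$ with loads $\ell^0$. For a state $(\beta,q)$ of this phase, define the \emph{displacement} $u_a$ and the \emph{residual} $R_a$ of an agent by
\[
u_a=\beta_0\,(q_a-q_a^0),\qquad R_a=\ln\frac{\ell_a}{\ell^0_a}+\gamma u_a .
\]
The algorithm keeps the residuals small. Thus an agent tries to keep its old load, but settles for a slightly different one once it has moved far. The algorithm needs the residuals only up to an error $\zeta$. This tolerance will cover both finite precision and sampling.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{5.4in}
$\beta:=1/N$;\quad $q_a:=r(a,\mu(a))$ for every agent $a$\\
{\bf repeat} $J$ times \quad /* one phase */\\
\ind $\beta_0:=\beta$;\quad $q^0:=q$;\quad let $\ell^0$ denote the current loads\\
\ind {\bf repeat} $T$ times\\
\ind\ind {\bf Cooling Step:} $\beta:=\beta+\beta_0/T$\\
\ind\ind {\bf Correction Step:} for all agents $a$ simultaneously,\\
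\ind\ind\ind obtain any number $\hat R_a$ with $|\hat R_a-R_a|\le\zeta$\\
\ind\ind\ind $q_a:=q_a-\hat R_a/(4\beta_0)$
\end{minipage}}
\caption{Algorithm 1: Annealing from a Matching $\mu$}\label{fig:anneal}
\end{figure}

We begin with the main lemma. It says that when all residuals are small, no agent has had to settle for a very different load.

\begin{lemma}\label{lem:drift}
Suppose that $\beta\ge\beta_0$, that $1/2\le\ell^0_a\le1$ for all $a$, and that $\|R\|_\infty\le\delta$. Then $|\ln(\ell_a/\ell^0_a)|\le4\delta$ for all $a$.
\end{lemma}
\begin{proof}
Call $(\beta_0,q^0)$ the old state and $(\beta,q)$ the new state. An option is \emph{live} at a house, in a given state, if its gap times the inverse temperature is at most $9L$. By \eqref{eq:gap}, any other option has share at most $N^{-5}$. So in each state the options that are not live have total share at most $N^{-3}$, summed over all houses.

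Put $u_\bot=0$, and let $v^0$ denote the old scores. Suppose that $o$ is live at $h$ in the old state and $o'$ is live at $h$ in the new state. Since $\beta\ge\beta_0$,
\[
v^0(o,h)\ge v^0(o',h)-9L/\beta_0\qquad\text{and}\qquad v(o',h)\ge v(o,h)-9L/\beta_0 .
\]
Adding these inequalities and multiplying by $\beta_0$ gives
\begin{equation}\label{eq:live}
u_{o'}\ge u_o-18L .
\end{equation}
For a set $S$ of agents, write $\ell(S)=\sum_{a\in S}\ell_a$, and likewise $\ell^0(S)$.

\emph{Upper bound on $u$.} For $j\ge0$, let $S_j=\{a: u_a>2\delta/\gamma+18Lj\}$. Every $a\in S_0$ has $\ln(\ell_a/\ell_a^0)=R_a-\gamma u_a\le-\delta$. Let $Y$ be the set of houses at which some agent of $S_{j+1}$ is live in the old state. By \eqref{eq:live}, every option that is live at a house of $Y$ in the new state is an agent of $S_j$. Each house has total share one, so
\[
\ell^0(S_{j+1})\ \le\ |Y|+N^{-3}\ \le\ \ell(S_j)+2N^{-3}.
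\]
Therefore
\begin{equation}\label{eq:rec}
\ell^0(S_{j+1})\le e^{-\delta}\ell^0(S_j)+2N^{-3}.
\end{equation}
If $S_j$ is nonempty, then $\ell^0(S_j)\ge1/2$. Moreover $4N^{-3}\le\delta/4\le e^{-\delta/2}-e^{-\delta}$. Hence $\ell^0(S_{j+1})\le e^{-\delta/2}\ell^0(S_j)$, and this also holds if $S_j$ is empty. For $j=\lceil3L/\delta\rceil\le4L/\delta$ we get $\ell^0(S_j)\le N\cdot N^{-3/2}<1/2$, so $S_j$ is empty. Thus every agent has
\[
u_a\le 2\delta/\gamma+72L^2/\delta=3\delta/\gamma .
\]

\emph{Lower bound on $u$.} Now let $S_j=\{a: u_a<-2\delta/\gamma-18Lj\}$. Every $a\in S_0$ has $\ell_a\ge e^\delta\ell_a^0$. Let $Y$ be the set of houses at which some agent of $S_{j+1}$ is live in the new state. By \eqref{eq:live}, every option that is live at a house of $Y$ in the old state is an agent of $S_j$. So
\[
e^\delta\ell^0(S_{j+1})\ \le\ \ell(S_{j+1})\ \le\ |Y|+N^{-3}\ \le\ \ell^0(S_j)+2N^{-3}.
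\]
This implies \eqref{eq:rec} again, and as before $u_a\ge-3\delta/\gamma$ for every agent.

Together, the two bounds give $|\ln(\ell_a/\ell^0_a)|\le|R_a|+\gamma|u_a|\le4\delta$.
\end{proof}

The next two lemmas show that cooling disturbs the residuals only slightly, and that correction shrinks them.

\begin{lemma}\label{lem:cool}
Let a cooling step multiply $\beta$ by $\kappa$, and mark the new values by primes. Then $|\ln W'_h-\kappa\ln W_h|\le\zeta$ for every house. Also $|\ln(\ell_a'/\ell_a)|\le\zeta$ for every agent with $\ell_a\ge1/N$.
\end{lemma}
\begin{proof}
Write $\kappa=1+\alpha$, so that $0\le\alpha\le1/T$ and $6L\alpha\le\zeta$. We have $w'=b^{-\alpha}w^\kappa$ and $1\le b^{-\alpha}\le N^{4\alpha}$. By convexity, $N^{-\alpha}\le\sum_o x(o,h)^\kappa\le1$. Hence
\[
N^{-\alpha}\le W_h'/W_h^\kappa\le N^{4\alpha}\qquad\text{and}\qquad N^{-4\alpha}x(o,h)^\kappa\le x'(o,h)\le N^{5\alpha}x(o,h)^\kappa .
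\]
This proves the first claim. For the second, $\sum_h x(a,h)^\kappa$ is at most $\ell_a$, and by convexity it is at least $\ell_a(\ell_a/N)^\alpha\ge N^{-2\alpha}\ell_a$. So $N^{-6\alpha}\le\ell'_a/\ell_a\le N^{5\alpha}$.
\end{proof}

\begin{lemma}\label{lem:correct}
If a correction step changes the residuals from $R$ to $R'$, then
\[
\|R'\|_\infty\le(1-\gamma/4)\|R\|_\infty+2\zeta .
\]
\end{lemma}
\begin{proof}
Let $s=\beta/\beta_0\in[1,2]$. For agents $a$ and $c$, differentiation gives
\[
\frac{\partial\ln\ell_a}{\partial u_c}=s\,(\mathbf 1[a=c]-P_{ac}),\qquad\text{where } P_{ac}=\frac1{\ell_a}\sum_h x(a,h)\,x(c,h).
\]
The matrix $P$ is nonnegative and its row sums are at most one. The same holds for its average $\bar P$ along the segment on which $u$ moves. The step changes $u$ by $-\hat R/4$, so
\[
R'=\Bigl[\Bigl(1-\frac{s+\gamma}4\Bigr)I+\frac s4\bar P\Bigr]R-\frac14\bigl[(s+\gamma)I-s\bar P\bigr](\hat R-R).
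\]
The first matrix is nonnegative, with row sums at most $1-\gamma/4$. The second term has norm at most $(2s+\gamma)\zeta/4\le2\zeta$.
\end{proof}

\begin{lemma}\label{lem:loads}
In every state of Algorithm 1, every load lies in $[1-3\sigma,\,1-\sigma]$.
\end{lemma}
\begin{proof}
In the first state, the edges of $\mu$ have weight $1-2\sigma$ and all other edges have weight at most $3N^{-4}$. So $W_h\in[1,1+3N^{-3}]$ if $\mu$ matches $h$, and $W_h\in[2\sigma,2\sigma+3N^{-3}]$ otherwise. As $\sigma\ge1/N$, every initial load is within $2N^{-2}\le\sigma/50$ of $1-2\sigma$. As $\sigma\le1/12$, any number within a factor $e^{\sigma/2}=e^{4J\delta}$ of such a load lies in $[1-3\sigma,1-\sigma]\subseteq[1/2,1]$.

It is therefore enough to show that, throughout each phase, the loads stay within a factor $e^{4\delta}$ of $\ell^0$. By induction on the phases, we may assume that $\ell_a^0\in[1/2,1]$ for all $a$.

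We claim that $\|R\|_\infty\le\delta/2$ before every cooling step. At the start of the phase, $R=0$. If the claim holds before some cooling step, then Lemma~\ref{lem:drift} shows that all loads exceed $1/N$. By Lemma~\ref{lem:cool}, the norm of $R$ after cooling is at most $\delta/2+\zeta\le\delta$. By Lemma~\ref{lem:correct}, the norm after correction is at most
\[
(1-\gamma/4)(\delta/2+\zeta)+2\zeta\ \le\ \delta/2-\gamma\delta/8+3\zeta\ =\ \delta/2 .
\]
This proves the claim. It also shows that $\|R\|_\infty\le\delta$ in every state of the phase, so Lemma~\ref{lem:drift} applies to all of them.
\end{proof}

\begin{remark}[Precision]\label{rem:prec}
Numbers of $O(\log n)$ bits suffice. Both $JT$ and $1/\zeta$ are $N^{O(1)}$, and a correction moves $q_a$ by at most $N$. So $|q_a|$ and $|\ln w(o,h)|$ are $N^{O(1)}$. We take $\hat R_a$ to be a dyadic number with $O(\log N)$ bits, which lets us store $q$ exactly. We store weights by their logarithms, to additive accuracy $N^{-c}$ for a large constant $c$. One processor evaluates $\exp$ and $\ln$ to this accuracy in polylogarithmic time.
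\end{remark}

\subsection{Rounding to a Pareto Optimal Matching}

From now on, $x$, $\ell$ and the gaps refer to the final state of Algorithm 1 unless we say otherwise. In that state $\beta=N$. By \eqref{eq:gap},
\begin{equation}\label{eq:final}
g(o,h)\ge1/2\quad\Longrightarrow\quad x(o,h)\le N^4e^{-N/2}\le N^{-5}.
\end{equation}

\begin{definition}[Admissible]
A fractional assignment is \emph{admissible} if its entries are multiples of $N^{-4}$, it is zero on all options of gap at least $1/2$, and all its loads lie in $[1-4\sigma,\,1-\sigma/2]$.
\end{definition}

\begin{lemma}\label{lem:clean}
Let $\hat x$ be a fractional assignment whose loads are within $\sigma/4$ of $\ell$, and which is less than $N^{-4}$ on all options of gap at least $1/2$. Round its entries down to multiples of $N^{-4}$, and at each house give the remainder to an option where $\hat x$ is largest. The result is admissible.
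\end{lemma}
\begin{proof}
Options of gap at least $1/2$ are rounded to zero. They receive no remainder, because the largest entry at a house is at least $1/N$. Each entry changes by at most $N^{-3}$, so each load changes by at most $N^{-2}\le\sigma/4$. Now apply Lemma~\ref{lem:loads}.
\end{proof}

By \eqref{eq:final}, this lemma applies to every fractional assignment that agrees with $x$ up to $N^{-5}$ in each entry. The next step is the usual rounding by Euler partitions \cite{Gab76,Coh95}.

\begin{lemma}\label{lem:euler}
Given an admissible $y$, we can find a prefix of size at least $(1-4\sigma)|\mu|$ within the support of $y$, deterministically, in polylogarithmic time on $O(|E|)$ processors.
\end{lemma}
\begin{proof}
View $y$ as a weighting of a bipartite graph, with the houses on one side, and the agents and a single vertex $\bot$ on the other. We process $\eta=N^{-4},2N^{-4},4N^{-4},\dots,1/2$ in turn. When we reach $\eta$, all entries are multiples of $\eta$, every house has total one, and every agent has total at most one.

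Consider the edges whose entries are odd multiples of $\eta$. Pair them up at each vertex, leaving one unpaired if their number is odd. This never happens at a house. The pairing splits these edges into trails, and the closed trails have even length. Along each trail, alternately add and subtract $\eta$. If a trail ends with an unpaired edge at $\bot$, choose its signs so that this edge decreases.

All entries are now nonnegative multiples of $2\eta$, and zero entries are untouched. The total at a vertex changes only if it has an unpaired edge, and then by $\eta$. In that case the total was an odd multiple of $\eta$, so an agent's total remains at most one. The total at $\bot$ does not increase, so the sum of the loads does not decrease.

At the end, $y$ describes a matching of size at least $(1-4\sigma)|\mu|$. It selects only options in the original support, so it is a prefix by Lemma~\ref{lem:cert}. Each of the $O(\log n)$ steps is done by prefix sums and pointer jumping.
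\end{proof}

The complete procedure is Algorithm 2, shown in Fig.~\ref{fig:main}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{5.4in}
{\bf repeat} $\lceil\log_2n\rceil$ times \quad /* one stage */\\
\ind {\bf Step 1:} Find a matching $\mu$ of the current graph $G$ with $|\mu|\ge(1-\sigma)\nu(G)$.\\
\ind {\bf Step 2:} Run Algorithm 1 from $\mu$, and form an admissible $y$.\\
\ind {\bf Step 3:} Round $y$ to a prefix $M$ with $|M|\ge(1-5\sigma)|\mu|$.\\
\ind {\bf Step 4:} Add $M$ to the output, and delete its agents and houses from $G$.
\end{minipage}}
\caption{Algorithm 2: Finding a Large Pareto Optimal Matching}\label{fig:main}
\end{figure}

\begin{lemma}\label{lem:main}
Algorithm 2 outputs a Pareto optimal matching of size at least $(1-\eps)\nu(G)$.
\end{lemma}
\begin{proof}
In every stage, $|M|\ge(1-6\sigma)\nu(G)=(1-\eps)\nu(G)$ for the current graph $G$. The first stage thus gives the claimed size. Any matching of the remaining graph $G'$ can be added to $M$, so $\nu(G')\le\nu(G)-|M|\le\nu(G)/2$. Initially $\nu(G)\le n/2$, so no edge remains after the last stage. The output is therefore maximal. By Lemma~\ref{lem:prefix}, it is a prefix and is Pareto optimal.
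\end{proof}

\begin{theorem}\label{thm:pram}
For strict preferences and $1/n\le\eps\le1/2$, a Pareto optimal matching of size at least $(1-\eps)\nu(G)$ can be found deterministically in $\poly(\log n,1/\eps)$ time on a CREW PRAM with $O(|E|)$ processors.
\end{theorem}
\begin{proof}
We run Algorithm 2, using Lemma~\ref{lem:approx} for Step 1. An iteration of Algorithm 1 needs a maximum and a sum at each house, and a sum at each agent. By Remark~\ref{rem:prec}, this takes polylogarithmic time on $O(|E|)$ processors. Lemmas~\ref{lem:clean} and~\ref{lem:euler} complete Steps 2 and 3, and Lemma~\ref{lem:main} gives correctness.
\end{proof}

\begin{corollary}\label{cor:stream}
Under the same assumptions, such a matching can be found deterministically in $\poly(\log n,1/\eps)$ passes with $O(n\log n)$ bits of memory.
\end{corollary}
\begin{proof}
Step 1 is covered by Lemma~\ref{lem:approx}. Algorithm 1 stores $O(1)$ numbers per vertex and takes $O(1)$ passes per iteration. With $O(1)$ further passes we generate the entries of $y$ one at a time. We keep the positive entries seen so far as a forest. When a new entry closes a cycle, we alternately add and subtract a common amount around the cycle until some entry vanishes. This preserves all vertex totals. We end with an admissible assignment with at most $n$ positive entries, and round it in memory.
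\end{proof}

\section{Distributed Algorithms for Housing Allocation}\label{sec:dist}

We now implement Algorithm 2 in the two distributed models. Step 1 is given by Lemma~\ref{lem:approx} and Step 4 is immediate, so only Steps 2 and 3 need attention.

\subsection{An Algorithm for the Broadcast Congested Clique}

Here no processor stands for a house, and an agent cannot afford to announce all its weights. The agents instead estimate the sums $W_h$ by importance sampling. Slow cooling lets the estimates for one state guide the sampling for the next. The bound on every load in every state keeps every agent's sample small.

\begin{theorem}\label{thm:bcc}
For strict preferences and $1/n\le\eps\le1/2$, a Pareto optimal matching of size at least $(1-\eps)\nu(G)$ can be found with high probability in $\poly(\log n,1/\eps)$ rounds of the broadcast congested clique of the agents.
\end{theorem}
\begin{proof}
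Let $\xi=\zeta/10$ and $K=\lceil CL/\xi^2\rceil$, for a large constant $C$. In this proof, $w$, $W$, $x$ and $\ell$ refer to the current state. We maintain that, on entering a state, all agents know common numbers $U_h\in[W_h/2,\,2W_h]$. For the first state they take $U_h=1$ if $\mu$ matches $h$, and $U_h=2\sigma$ otherwise.

\emph{Sampling.} In each state, agent $a$ selects each house $h$ on its list independently with probability
\[
\pi(a,h)=\min\{1,\;Kw(a,h)/U_h\}.
\]
It broadcasts each selected house together with $\hat w(a,h)=w(a,h)/\pi(a,h)$. Put $\hat w(a,h)=0$ for the other edges and $\hat w(\bot,h)=2\sigma$. All agents compute $\hat W_h=\sum_o\hat w(o,h)$.

Condition on the past, and suppose that all earlier estimates were accurate, so that Lemma~\ref{lem:loads} holds for the current state. The variables $\hat w(a,h)/W_h$ are independent and have means $x(a,h)$. Each is either constant or confined to $[0,2/K]$. Agent $a$ selects at most $2K\ell_a\le2K$ houses in expectation. By Chernoff bounds, each of the following statements fails with probability at most $2e^{-\xi^2K/6}$:
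\[
|\hat W_h/W_h-1|\le\xi,\qquad \Bigl|\sum_h\hat w(a,h)/W_h-\ell_a\Bigr|\le\xi,\qquad a\text{ selects at most }4K\text{ houses}.
\]
There are $N^{O(1)}$ such statements in the whole execution, so with high probability all of them hold. We allot $O(K)$ rounds to each state.

\emph{Simulating Algorithm 1.} Agent $a$ estimates its load by $\sum_h w(a,h)/\hat W_h$. The logarithm of this estimate is within $2\xi$ of $\ln\ell_a$. Together with its estimate from the start of the phase, this gives $R_a$ up to an error $4\xi<\zeta/2$, which leaves room for finite precision.

A correction step changes each $\ln w(a,h)$ by at most $|\hat R_a|/2\le\delta$. So after a correction we may take $U_h=\hat W_h$. After a cooling step that multiplies $\beta$ by $\kappa$, we take $U_h=\hat W_h^{\kappa}$. By Lemma~\ref{lem:cool}, its logarithm is off by at most $4\xi+\zeta<\ln2$. This maintains the invariant.

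\emph{Rounding.} In the final state, all agents know the fractional assignment $\hat x(o,h)=\hat w(o,h)/\hat W_h$. Its loads are within $3\xi\le\sigma/4$ of $\ell$. By \eqref{eq:final}, an edge of gap at least $1/2$ is selected with probability at most $2KN^4e^{-N/2}$, so with high probability none is selected. If $\bot$ has gap at least $1/2$ at $h$, then $\hat x(\bot,h)\le2N^{-5}<N^{-4}$. Thus Lemma~\ref{lem:clean} applies. Every agent runs the deterministic procedures of Lemmas~\ref{lem:clean} and~\ref{lem:euler} locally, and all obtain the same prefix. Lemma~\ref{lem:main} completes the proof.
\end{proof}

\subsection{An Algorithm for the Agent-House Graph}

In the CONGEST model, an iteration of Algorithm 1 takes $O(1)$ rounds. Agents send their scores and base weights to the houses, and the houses return the shares. Each house can also apply Lemma~\ref{lem:clean} by itself. However, the trails in Lemma~\ref{lem:euler} may be long. We replace them by random alternating walks, as in \cite{GKK13}. These are short because every agent has spare capacity.

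\begin{lemma}\label{lem:walk}
Given an admissible $y$, a prefix of size at least $(1-5\sigma)|\mu|$ can be found with high probability in $\poly(\log n,1/\eps)$ rounds of the CONGEST model.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:approx} to the edges in the support of $y$. By Lemma~\ref{lem:euler}, the resulting matching $M$ has size at least $(1-\sigma)(1-4\sigma)|\mu|\ge(1-5\sigma)|\mu|$. Call a house $h$ \emph{required} if $y(\bot,h)=0$. We modify $M$ within the support, without shrinking it, until all required houses are matched. It is then a prefix by Lemma~\ref{lem:cert}.

\emph{Walks.} A walk at a house $h$ draws an option $o$ with probability $y(o,h)$. It stops if $o$ is $\bot$ or an unmatched agent. Otherwise it moves to the house $M(o)$. Imagine an independent walk from every unmatched required house, and let $f_t(h)$ be the expected number of walks at $h$ after $t$ moves. Then $f_0\le1$, and $f_0$ vanishes on matched houses. For $t\ge0$, the function $f_{t+1}$ vanishes on unmatched houses, and
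\[
f_{t+1}(M(a))=\sum_h f_t(h)\,y(a,h).
\]
All loads are at most $1-\sigma/2$. Induction on $t$ therefore gives $f_t(h)\le(1-\sigma/2)^t$ and $\sum_{i\le t}f_i(h)\le1$ for all $h$. Let $\Lambda=\lceil4L/\sigma\rceil$. By the first bound, a given walk makes more than $\Lambda$ draws with probability at most $Ne^{-\sigma\Lambda/2}\le1/2$. By the second, any given agent is drawn at most once in expectation, over all walks together.

\emph{One trial.} Each unmatched required house starts its walk with probability $1/(2\Lambda)$, and the walks run for at most $\Lambda$ draws. An agent belongs to the first walk that draws it, with ties broken by name. A walk is abandoned if it draws an agent that belongs to another walk, or if it does not stop in time. No house is ever visited by two walks, so a trial takes $O(\Lambda)$ rounds.

For each walk that is not abandoned, start at its first house and repeatedly follow the last draw made at the current house. The times of these draws increase, so this traces a simple alternating path. These paths are disjoint. Give every house on them its last draw. If a path ends at an unmatched agent, $M$ grows. If it ends at $\bot$, the first house becomes matched and the last house becomes vacant, and that house is not required. So $|M|$ never decreases, and matched required houses stay matched.

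Fix an unmatched required house. With probability at least $1/(4\Lambda)$, it starts a walk that would stop within $\Lambda$ draws. Given this walk, the probability that another started walk draws one of its agents is at most $\Lambda\cdot1/(2\Lambda)=1/2$. So the trial matches the house with probability at least $1/(8\Lambda)$. After $O(\Lambda\log n)$ trials, all required houses are matched with high probability.
\end{proof}

\begin{theorem}\label{thm:congest}
For strict preferences and $1/n\le\eps\le1/2$, a Pareto optimal matching of size at least $(1-\eps)\nu(G)$ can be found with high probability in $\poly(\log n,1/\eps)$ rounds of the CONGEST model on $G$, whatever the diameter of $G$.
\end{theorem}
\begin{proof}
Run Algorithm 2, with Step 2 as described above and with Lemma~\ref{lem:walk} for Step 3. Every step is given a number of rounds that depends only on $n$ and $\eps$, so no global coordination is needed. Lemma~\ref{lem:main} gives correctness.
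\end{proof}

\begin{remark}
Theorem~\ref{thm:congest} fails if ties are allowed. When every agent is indifferent among its acceptable houses, the Pareto optimal matchings are the maximum matchings, and finding one takes $\Omega(n)$ rounds even on a path.
\end{remark}

\section{An Application to Housing Markets}\label{sec:market}

Algorithm 1 can start from any matching, and in particular from an initial endowment.

\begin{corollary}\label{cor:market}
Let preferences be strict, let $1/n\le\eps\le1/2$, and let $\mu_0$ be a given matching. In each of the four models, with the bounds and success probabilities above, we can find a Pareto optimal matching in which at most $\eps|\mu_0|$ agents are worse off than in $\mu_0$.
\end{corollary}
\begin{proof}
Cut the list of each agent $a$ matched by $\mu_0$ just after $\mu_0(a)$. On these lists, run Steps 2 and 3 with $\mu=\mu_0$. This gives a prefix $M$ with $|M|\ge(1-\eps)|\mu_0|$, in which every matched agent is at least as well off as in $\mu_0$. We removed only the ends of lists, so $M$ is also a prefix for the original lists. Delete its agents and houses, and run Algorithm 2 on the rest with the original lists. The union is a maximal matching and a prefix, so it is Pareto optimal by Lemma~\ref{lem:prefix}.
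\end{proof}

\begin{remark}
In the CONGEST model, some exceptions to individual rationality are unavoidable. Let agent $a_i$ own $h_i$ and have the list $h_{i+1},h_i$, with indices modulo $k$. The graph is a cycle on $2k$ vertices, and the only individually rational Pareto optimal matching gives $h_{i+1}$ to each $a_i$. If $a_1$ alone reverses its list, the only individually rational matching is the endowment. The agent farthest from $a_1$ cannot tell these markets apart in fewer than $k-1$ rounds. So achieving both properties exactly, with probability more than $1/2$, takes $\Omega(n)$ rounds.
\end{remark}

\section{Conclusion}\label{sec:conc}

Serial dictatorship is {\bf CC}-complete for a prescribed order of the agents. We have shown that, for strict preferences, its outcome for \emph{some} order can be found in polylogarithmic time with near-linear work, and by randomized protocols in polylogarithmically many rounds of short messages. The order depends on the reported preferences, and we make no claim about incentives.

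Three questions remain. First, how small can the exponents be? For example, do $O(\log n)$ broadcast rounds suffice? Second, can the distributed algorithms be made deterministic? Third, can the exceptions in Corollary~\ref{cor:market} be removed on the PRAM or in the broadcast model? An endowment is Pareto optimal exactly when its envy graph is acyclic, so a positive answer would also test a directed graph for cycles within the same bounds.

\end{document}
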